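# Exact convergence criteria for the double inertial Krasnosel'skii–Mann iteration with parameters of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Krasnosel'skii–Mann iteration with two inertial steps in a real Hilbert space. The parameters have bounded variation, the inertial parameters are nonnegative, and the total momentum has a limit below one. For $L$-Lipschitz pseudocontractions (with positive inertia inside the mapping), and separately for nonexpansive mappings, we define an explicit stability margin. If this margin is eventually nonnegative, the iteration converges weakly for every mapping of the class having a fixed point if and only if an explicit series diverges. Both the relaxation parameter and the margin may tend to zero. We also bound the residual of the last iterate, with the optimal order when the series diverges and the margin has a positive limit.

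**Keywords:** Fixed point, double inertial steps, pseudocontraction, nonexpansive mapping, weak convergence, last-iterate rate.

**2020 MSC:** 47H05, 47H09, 47J25, 47J26.

## 1. Introduction

Let $H$ be a real Hilbert space and let $F(T)$ be the fixed point set of a mapping $T:H\to H$. The mapping is *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y$, and *nonexpansive* if this holds with $L=1$. It is a *pseudocontraction* if $I-T$ is monotone, that is,
$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad\forall x,y\in H.$$
Every nonexpansive mapping is a pseudocontraction.

For $\alpha_n\in[0,1]$, the *Krasnosel'skii–Mann iteration*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n\tag{1.1}$$
converges weakly to a fixed point for every nonexpansive $T$ with $F(T)\neq\emptyset$ exactly when $\sum\alpha_n(1-\alpha_n)=\infty$. Sufficiency goes back to Groetsch [9] and Reich [17], and plane rotations show necessity. We look for criteria of this kind for the *double inertial iteration*
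$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=x_n+\delta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha_n)y_n+\alpha_nTz_n,\quad n\ge1.\end{cases}\tag{1.2}$$
This scheme appears in Dong, Cho and Rassias [7]. It includes the inertial iteration $\theta_n=\delta_n$ of [1, 13] and the reflected iterations $\theta_n=1$ of [11, 12].

Sunthrayuth, Muangchoo, Nithiarayaphaks and Siramaneerat [19, Theorem 4.5] proved weak convergence of (1.2) for nonexpansive $T$ when, for some $\epsilon>2$:

- (C1) the three parameter sequences are nondecreasing;
- (C2) $0\le\delta_n\le\theta_n\le1$ and $\sup\delta_n<1-\sqrt{2/\epsilon}$;
- (C3) $0<\alpha_n\le1/(1+\epsilon)$.

To describe the other results, we introduce the *total momentum* $a_n$ and two *margins* $G_n$ and $D_n$:
$$\begin{aligned}a_n&=(1-\alpha_n)\delta_n+\alpha_n\theta_n,&\sigma_n&=2\theta_n(1-a_n)-1-a_n,\\ G_n&=(1-a_n)^2+\alpha_n\sigma_n,&D_n&=(1+a_n)\sigma_n-(L^2-1)\alpha_n^2\theta_n^2(1+2\theta_n).\end{aligned}$$

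The widest parameter range we know for nonexpansive $T$ is due to Cortild and Peypouquet [6]. They assume, among other things, that $\inf\alpha_n>0$, $\theta_n\le1$ and $\{a_n\}$ is nondecreasing. For convergent parameters their main condition reads $\lim G_n>0$, and they test its sharpness numerically on rotations.

For Lipschitz pseudocontractions (1.1) can fail [5], and Ishikawa's method [10] uses two evaluations of $T$ per step. Moudafi [15] obtained weak convergence for a reflected scheme related to Malitsky's reflected gradient method [14]. Last-iterate rates for optimistic and reflected gradient methods with suitably small constant steps are proved in [8] and [4]. Shehu [18] found the sharp step constant $1/\sqrt3$ of the reflected gradient method for affine monotone operators and conjectured the same value for nonlinear ones.

We work under the following assumption.

**(B)** $\theta_n\ge0$, $\delta_n\ge0$ and $0<\alpha_n\le1$; the three sequences have bounded variation; and $\lim a_n<1$.

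Under (B), and for mappings with a fixed point, we prove the following.

1. Let $L>1$, $\theta_n>0$, and $D_n\ge0$ for large $n$. Then (1.2) converges weakly to a fixed point for all $L$-Lipschitz pseudocontractions if and only if
$$\sum\alpha_n^2D_n=\infty.$$
2. Let $G_n\ge0$ for large $n$. Then (1.2) converges weakly to a fixed point for all nonexpansive mappings if and only if
$$\sum\alpha_n\big(G_n+(1-\alpha_n)\delta_n\big)=\infty.$$
3. In these two settings $\|x_n-Tx_n\|$ is $o\big((\sum_{j\le n}\alpha_j^2D_j)^{-1/2}\big)$ and $o\big((\sum_{j\le n}\alpha_jG_j)^{-1/2}\big)$, respectively, whenever the sum tends to infinity. The order is optimal in the worst case if the margin has a positive limit.

If the margin has a negative limit, convergence fails for some mapping of the class. Statement 2 contains [19, Theorem 4.5], and statement 1 carries the method beyond nonexpansive mappings. Unlike [6], we allow vanishing relaxation, vanishing margin, nonmonotone momentum and $\theta_n>1$. On the other hand, [6] covers errors, quasi-nonexpansive families and some sequences of unbounded variation, which we do not treat.

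The main step is to show that residual plus velocity can never grow by more than a fixed factor, even at zero margin. For pseudocontractions we prove this by evaluating $T$ along an auxiliary sequence constructed backwards in time. Potentials involving points that the algorithm never queries occur in [4, 8]. Our energy estimate uses the weights of Attouch and Cabot [1], together with inequalities between consecutive iterates as in [14, 20].

Section 2 collects notation and lemmas. Section 3 derives the necessary conditions from linear systems in the plane. Section 4 proves the main theorems, and Section 5 gives applications.

## 2. Preliminaries

We assume (B) and mark limits of parameter sequences by the subscript $\infty$. The index $n$ is dropped when only one set of parameters is involved. Put $[s]_+=\max\{s,0\}$ and
$$A=I-T,\qquad\ell=\sqrt{L^2-1},\qquad v_n=x_n-x_{n-1},\qquad g_n=Az_n,\qquad K_n=\|g_n\|+\|v_n\|.$$
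Then (1.2) becomes
$$z_n=x_n+\theta_nv_n,\qquad v_{n+1}=a_nv_n-\alpha_ng_n.\tag{2.1}$$
We also set
$$b_n=\theta_n(1-a_n)-a_n,\qquad\beta_n=|\theta_{n+1}-\theta_n|+|a_{n+1}-a_n|+|\alpha_{n+1}-\alpha_n|.$$
Thus $\sigma_n=2b_n-(1-a_n)$ and $\sum\beta_n<\infty$.

The letter $C$ denotes positive constants that depend only on $L$ and the parameter sequences. Since $A$ is $(1+L)$-Lipschitz and $z_{n+1}-z_n=(1+\theta_{n+1})v_{n+1}-\theta_nv_n$, we have
$$K_{n+1}\le CK_n,\qquad\|Ax_n\|\le CK_n.\tag{2.2}$$

**Lemma 2.1** ([16]). *Let $F\subset H$ be nonempty. If $\lim\|x_n-x\|$ exists for each $x\in F$ and all weak sequential cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

**Lemma 2.2** ([2, Chapter 20]). *If $A:H\to H$ is monotone and continuous, $u_n\rightharpoonup u$ and $Au_n\to0$, then $Au=0$.*

The next identity underlies the classical Schur–Cohn test.

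**Lemma 2.3.** *If $\zeta_1,\zeta_2$ are the roots of the complex polynomial $\zeta^2+c_1\zeta+c_0$, then*
$$\Omega:=(1-|c_0|^2)^2-|c_1-\bar c_1c_0|^2=(1-|\zeta_1|^2)(1-|\zeta_2|^2)|1-\zeta_1\bar\zeta_2|^2.$$
*In particular, if $|\zeta_2|\le|\zeta_1|$ and $|c_0|\le\varrho^2$ with $0<\varrho<1$, then*
$$|\zeta_2|\le\varrho,\qquad|\zeta_1|\ge1-(1-\varrho^2)^{-3}[\Omega]_+.$$

*Proof.* Substitute $c_0=\zeta_1\zeta_2$ and $c_1-\bar c_1c_0=-\zeta_1(1-|\zeta_2|^2)-\zeta_2(1-|\zeta_1|^2)$, and expand. For the last assertion use $|1-\zeta_1\bar\zeta_2|\ge1-\varrho^2$. ∎

## 3. Motivation from linear dynamical systems

Regard $\mathbb C$ as a real Hilbert space and let $Ax=\nu x$ with $|\nu|\le1+L$. Then (2.1) is a linear recurrence whose characteristic polynomial at step $n$ is
$$P_n(\zeta)=\zeta^2-\big(1+a_n-(1+\theta_n)\alpha_n\nu\big)\zeta+a_n-\theta_n\alpha_n\nu.$$
Label its roots so that $|\zeta_{2,n}|\le|\zeta_{1,n}|$. With $X=(1-a)\alpha\operatorname{Re}\nu+\theta\alpha^2|\nu|^2$, its coefficients satisfy
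$$c_1-\bar c_1c_0=X-(1-|c_0|^2)+i(1+a)\alpha\operatorname{Im}\nu.$$
Hence $\Omega=X(2-2|c_0|^2-X)-(1+a)^2\alpha^2(\operatorname{Im}\nu)^2$.

We use two families of test mappings. For $0<\phi\le\ell$, the mapping $Tx=(1+i\phi)x$ is an $L$-Lipschitz pseudocontraction, and
$$\Omega=\phi^2\alpha^2\big[(1+a)\sigma-\phi^2\alpha^2\theta^2(1+2\theta)\big].\tag{3.1}$$
At $\phi=\ell$ this equals $\ell^2\alpha^2D$. For the rotation $Tx=e^{i\phi}x$, $0<\phi\le\pi$, put $u=\alpha(1-\cos\phi)$. Then
$$\Omega=2(1+a)Gu+4(1-\alpha)\delta\big[1+\alpha\theta+\theta(1-a+2\alpha\theta)\big]u^2.\tag{3.2}$$
In both families $F(T)=\{0\}$. These two formulas are the origin of the two series in the introduction.

To handle varying coefficients, set
$$\psi_j=x_j-\zeta_{2,j}x_{j-1},\qquad\chi_j=x_j-\zeta_{1,j}x_{j-1}.$$
The following is an elementary estimate of Levinson type; compare [3].

**Lemma 3.1.** *Given $0<\varrho<1$, there are $m_1$ and $C_1$, independent of $\nu$ and of the starting points, with the following property. Let $n\ge m\ge m_1$, and suppose that*
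$$|\zeta_{2,j}|\le\varrho,\qquad|\zeta_{1,j}|\ge1-\epsilon_j,\qquad0\le\epsilon_j\le\tfrac{1-\varrho}2\qquad(m\le j\le n).\tag{3.3}$$
*If $|\chi_m|\le|\psi_m|$, then $|\psi_n|\ge C_1^{-1}|\psi_m|\exp\big(-4\sum_{j=m}^n\epsilon_j\big)$.*

*Proof.* In this proof constants may depend on $\varrho$. The roots are bounded, and each large root is at distance at least $(1-\varrho)/2$ from each small root. Factoring $P_{j+1}(\zeta_{r,j})=O(\beta_j)$ therefore gives $|\zeta_{r,j+1}-\zeta_{r,j}|\le C\beta_j$ for $r=1,2$. Also $|x_j|\le C(|\psi_j|+|\chi_j|)$ and
$$\psi_{j+1}=\zeta_{1,j}\psi_j+(\zeta_{2,j}-\zeta_{2,j+1})x_j,\qquad\chi_{j+1}=\zeta_{2,j}\chi_j+(\zeta_{1,j}-\zeta_{1,j+1})x_j.$$
So $|\chi_j|\le|\psi_j|$ implies
$$|\psi_{j+1}|\ge(1-\epsilon_j-C\beta_j)|\psi_j|,\qquad|\chi_{j+1}|\le(\varrho+C\beta_j)|\psi_j|.$$
Choose $m_1$ with $C\beta_j\le(1-\varrho)/4$ for $j\ge m_1$. Then the inequality $|\chi_j|\le|\psi_j|$ persists. Multiply the lower bounds and use $1-s\ge e^{-4s}$ on $[0,3/4]$. ∎

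For both test families, $a_\infty<1$ provides a $\varrho<1$ such that
$$|P_j(0)|\le\varrho^2\quad\text{for all large }j\text{ and all small }\phi.\tag{3.4}$$
At $\phi=0$ the roots are $1$ and $a_j$. Hence, if $x_0=x_1=1$ and $m$ is large and fixed, continuity gives
$$\chi_m\to0,\qquad\psi_m\to1-a_m>0\qquad(\phi\to0).\tag{3.5}$$

**Proposition 3.2.** *Assume* (B).

(i) *Let $L>1$ and $\theta_n>0$ for all $n$. If $\sum\alpha_n^2[D_n]_+<\infty$, then some orbit of* (1.2) *for $Tx=(1+i\ell)x$ does not tend to $0$.*

(ii) *If $G_\infty<0$, or if $\sum\alpha_n([G_n]_++(1-\alpha_n)\delta_n)<\infty$, then some orbit for a nontrivial rotation does not tend to $0$.*

*Proof.* (i) We have $\alpha_\infty^2D_\infty\le0$. If this number is negative, Lemma 2.3 and (3.1) show that the limiting polynomial has one root inside and one outside the unit circle. Then (3.3) holds for large $j$ with $\epsilon_j=0$.

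Otherwise $\alpha_\infty=0$ or $D_\infty=0$. In both cases $|P_j(0)|^2=a_j^2+\ell^2\alpha_j^2\theta_j^2$ has a limit below $1$. Indeed, $D=0$ gives
$$\ell^2\alpha^2\theta^2=\frac{(1+a)\sigma}{1+2\theta}<1-a^2.$$
By Lemma 2.3, (3.3) holds for large $j$ with the summable sequence $\epsilon_j=C\alpha_j^2[D_j]_+$.

Since $\theta_j>0$, we have $P_j(0)\neq0$ for every $j$. We may therefore solve the recurrence backwards from $x_{m-1}=1$, $x_m=\zeta_{1,m}$, with $m$ large. For this orbit $\chi_m=0\ne\psi_m$, and Lemma 3.1 gives $\inf_{n\ge m}|\psi_n|>0$.

(ii) By (3.2), (3.4) and Lemma 2.3, condition (3.3) holds for all large $j$ and small $\phi$, with a summable sequence $\epsilon_j$ independent of $\phi$. If $G_\infty<0$, one can take $\epsilon_j=0$. Fix a large $m$, take $x_0=x_1=1$, and use (3.5) to choose $\phi>0$ with $|\chi_m|<|\psi_m|$. Lemma 3.1 applies again. ∎

## 4. Main result

In addition to (B), we consider two cases, each with its own weight $\gamma_n$.

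- **(P)** $T$ is an $L$-Lipschitz pseudocontraction, $L>1$, and $D_n\ge0$ for large $n$. Here $\gamma_n=\alpha_n^2D_n$.
- **(N)** $T$ is nonexpansive and $G_n\ge0$ for large $n$. Here $\gamma_n=\alpha_nG_n$.

**Example 4.1.** The sequences $\theta_n=2$, $\delta_n=1/2$, $\alpha_n=n^{-1/2}$ satisfy (B). They give $G_n\to1/4$, and $D_n\to3/4$ for every $L$. In both cases $\sum\gamma_n=\infty$.

**Algorithm 4.2.** Choose $x_0,x_1\in H$ and parameters satisfying (B), and compute $\{x_n\}$ by (1.2).

**Remark 4.3.** Expanding the definition of $G$ gives
$$G=(1-\alpha)(1-\delta)^2-\alpha\big[(1-\alpha)\delta(1+\delta)+\alpha\theta(1+\theta)\big].$$
Conditions (C1)–(C3) imply (B), $\alpha_\infty>0$ and $G_\infty\ge\alpha_\infty[\epsilon(1-\delta_\infty)^2-2]>0$. Thus the setting of [19, Theorem 4.5] lies within (N), with $\lim\gamma_n>0$.

By (2.2), discarding a fixed number of initial steps changes only the constants in the upper bounds below. In Lemmas 4.4–4.7 we therefore assume that $\sup a_n<1$ and that the relevant margin is nonnegative for all $n$.

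For one set of parameters, define the *frozen step* $(z,k)\mapsto(z_+,k_+)$ by
$$k_+=ak+Az,\qquad z_+=z-\alpha\big((1+\theta)k_+-\theta k\big).\tag{4.1}$$
This is (2.1) with constant parameters and $v=-\alpha k$. In each case we first construct a function that does not increase under this step.

In case (P) we have $\sigma\ge0$, and hence $\theta\ge1/2$. Put
$$\mu=\frac{1+a}{2\theta},\qquad c=\frac a\theta,\qquad t=\frac{\theta^2(1+2\theta)}{1+a},\qquad\omega=\frac\sigma t=\frac{4\mu(1-a-\mu)}{1+2\theta}.$$
Then $0<\mu\le1-a$, and $D\ge0$ means $\alpha^2\ell^2\le\omega$. The Lipschitz condition on $T$ reads
$$\|Ax-Ay\|^2\le\ell^2\|x-y\|^2+2\langle x-y,Ax-Ay\rangle.$$
Since $\alpha\le c$ and $A$ is monotone, it follows that
$$\|\eta\|^2\le\alpha^2\ell^2\|\xi\|^2+2c\langle\xi,\eta\rangle\qquad\text{for }\xi=x-y,\ \ \eta=\alpha(Ax-Ay).\tag{4.2}$$
Taking $x=z+\alpha d$ and $y=z$, we obtain
$$\|A(z+\alpha d)-Az-cd\|\le\Lambda\|d\|,\qquad\Lambda:=\sqrt{c^2+\omega}.\tag{4.3}$$

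Write elements of $H^2$ as $\mathbf s=(s',s'')$, and define
$$[\mathbf r,\mathbf s]=\langle r',s''\rangle+\langle r'',s'\rangle,\qquad J\mathbf s=(s'',-\omega s'),\qquad Y=\mu I-\tfrac12J,\qquad Z=I-Y.$$
We have $J^2=-\omega I$. The operators $J,Y,Z$ commute and are symmetric for the bilinear form $[\cdot,\cdot]$. Finally, let
$$R(z,k,\mathbf s)=\mu\|k\|^2-[Y\mathbf s,\mathbf s]-2\langle(Y\mathbf s)',e\rangle,\tag{4.4}$$
where
$$u=z+\alpha\big((\theta+\tfrac12)k+s'\big),\qquad e=Au-\mu k-s''.$$

**Lemma 4.4.** *In case* (P), *let $(z_+,k_+)$ be given by* (4.1). *For arbitrary $\mathbf s_+\in H^2$, put*
$$\mathbf h=\big(-\tfrac12(k+k_+),\ \mu(k_+-k)\big),\qquad\mathbf s=Z\mathbf s_++\mathbf h.$$
*Then $R(z_+,k_+,\mathbf s_+)\le R(z,k,\mathbf s)$. Moreover, the $2\times2$ matrix of $Z$ has spectral radius at most $\sqrt{1-\mu}$.*

*Proof.* The eigenvalues of $Z$ are $1-\mu\pm i\sqrt\omega/2$, and $\omega/4\le\mu(1-\mu)$. This proves the last assertion.

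We need two algebraic facts. First,
$$2tY^2=2t\big((\mu^2-\tfrac\omega4)I-\mu J\big)=(1+a+2a\theta)I-\theta(1+2\theta)J.$$
After multiplication by $cI+J$, the coefficient of $J$ is $1$, and that of $I$ is
$$2a\mu+2a^2+2(1+a)(1-a-\mu)=2(1-\mu).$$
Hence
$$Z=t(cI+J)Y^2.\tag{4.5}$$
Second, let $\mathbf f=(-(\theta+\frac12)k,\ Az-\mu k)$. The relations $2\theta\mu=1+a$ and $\omega(1+2\theta)=4\mu(1-a-\mu)$ give $Y\mathbf f=\mathbf h$.

Put $\mathbf w=\mathbf s_+-\mathbf f$, so that $\mathbf s=\mathbf f+Z\mathbf w$, and define
$$\mathbf p=Y\mathbf s,\qquad\mathbf p_+=Y\mathbf s_+,\qquad\mathbf q=\mathbf p_+-\mathbf p=Y^2\mathbf w,\qquad\mathbf d=\mathbf s-\mathbf f=Z\mathbf w.$$
Let $u_+,e_+$ be the vectors associated with $(z_+,k_+,\mathbf s_+)$ in (4.4). Since $\mathbf p_+=\mathbf s_+-\mathbf s+\mathbf h$, we have
$$u_+-u=\alpha p_+',\qquad Au_+-Au=p_+''+e_+-e.$$
Monotonicity of $A$ therefore gives
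$$[\mathbf p_+,\mathbf p_+]+2\langle p_+',e_+-e\rangle\ge0.\tag{4.6}$$

Next, $u=z+\alpha d'$ and $e=Au-Az-d''$. By (4.5),
$$d'=t(cq'+q''),\qquad d''=cd'-t\Lambda^2q'.$$
Using (4.3), we get
$$\begin{aligned}[\mathbf d,\mathbf q]+2\langle q',e\rangle&=t^{-1}\|d'\|^2+t\Lambda^2\|q'\|^2+2\langle q',Au-Az-cd'\rangle\\&\ge t^{-1}\big(\|d'\|-t\Lambda\|q'\|\big)^2\ge0.\end{aligned}\tag{4.7}$$

Finally,
$$[\mathbf p_+,\mathbf p_+]+[\mathbf d,\mathbf q]=[\mathbf p_+,\mathbf s_+]-[\mathbf p,\mathbf s]+[\mathbf h,\mathbf h],$$
because both sides equal $[Y^2\mathbf f,\mathbf f]+2[Y^2\mathbf f,\mathbf w]+[Y^2(I+Z)\mathbf w,\mathbf w]$. Also $[\mathbf h,\mathbf h]=\mu(\|k\|^2-\|k_+\|^2)$. So the left sides of (4.6) and (4.7) add up to $R(z,k,\mathbf s)-R(z_+,k_+,\mathbf s_+)$. ∎

Case (N) needs no auxiliary point. For $r,r_+\in H$, put
$$B(r,r_+)=2b\langle r,r_+-ar\rangle+\kappa\|r_+-ar\|^2,\qquad\kappa=\frac{1-a}\alpha-1,$$
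and
$$\Psi(r,r_+)=\begin{cases}\dfrac{1-a}\alpha\Big(G\|r\|^2+(1-\alpha)\delta\|r_+-r\|^2\Big),&\text{if }\alpha_\infty>0,\\[2mm]\dfrac{1-a^2}2\|r\|^2+\dfrac{1-a}{2\alpha}\|r_+-ar\|^2,&\text{if }\alpha_\infty=0.\end{cases}$$

**Lemma 4.5.** *In case* (N), *after discarding finitely many indices, there is a bounded sequence $E_n\ge0$ with $|E_{n+1}-E_n|\le C\beta_n$ such that*
$$B_n(r,r_+)\ge E_n(\|r_+\|^2-\|r\|^2)+\Psi_n(r,r_+).\tag{4.8}$$
*The function $R_n(z,k)=\|Az\|^2+E_n\|Az-(1-a_n)k\|^2$ does not increase under the frozen step with the parameters of index $n$.*

*Proof.* Suppose that $\alpha_\infty>0$. We have
$$a\kappa-b=\frac{(1-a)(1-\alpha)\delta}\alpha,\qquad2b+(1-a)\kappa=\frac G\alpha.$$
Comparing coefficients shows that (4.8) is an equality with
$$E=(1-a)\kappa+b=\frac{G+(1-a)^2(1-\alpha)\delta}{\alpha(1+a)}\ge0.$$
The first expression for $E$ gives the bound on its increments.

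If $\alpha_\infty=0$, take $E=1$. With $\eta=r_+-ar$, the difference of the two sides of (4.8) is
$$\frac{1-a^2}2\|r\|^2+2(b-a)\langle r,\eta\rangle+\Big(\frac{1-a}{2\alpha}-2\Big)\|\eta\|^2,$$
which is nonnegative once $\alpha$ is small.

For the last assertion put $g=Az$, $g_+=Az_+$, $r=g-(1-a)k$ and $r_+=g_+-(1-a)k_+$. Then
$$g_+-g=r_+-ar,\qquad z_+-z=-\frac{\alpha(g+br)}{1-a}.$$
Nonexpansiveness of $T$ means $2\langle z_+-z,g_+-g\rangle\ge\|g_+-g\|^2$. This rearranges to $\|g_+\|^2-\|g\|^2\le-B(r,r_+)$, and (4.8) finishes the proof. ∎

We now let the parameters vary. No bound on the ratios $\alpha_{n+1}/\alpha_n$ is needed.

**Lemma 4.6.** *In cases* (P) *and* (N), *$K_n\le CK_m$ for all $n\ge m\ge1$.*

*Proof.* Fix $N\ge m$, and put $M=\max_{m\le j\le N}K_j$ and $\bar\beta_m=\sum_{j\ge m}\beta_j$. Define
$$k_m=0,\qquad k_{j+1}=a_jk_j+g_j,\qquad\varepsilon_j=v_j+\alpha_jk_j.$$
Then $K_j+\|k_j\|\le CM$ for $m\le j\le N+1$. Moreover,
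$$\varepsilon_m=v_m,\qquad\varepsilon_{j+1}=a_j\varepsilon_j+(\alpha_{j+1}-\alpha_j)k_{j+1}.$$
Since $\sup a_j<1$, it follows that $\sum_{j=m}^N\|\varepsilon_j\|\le C(K_m+\bar\beta_mM)$.

The frozen step with index $j$ sends $(z_j,k_j)$ to a pair $(\hat z_{j+1},k_{j+1})$, and
$$z_{j+1}-\hat z_{j+1}=(\theta_{j+1}-\theta_j)v_{j+1}-b_j\varepsilon_j.$$
Consequently,
$$\sum_{j=m}^N\|z_{j+1}-\hat z_{j+1}\|\le C(K_m+\bar\beta_mM).\tag{4.9}$$

*Case* (P). The matrices $Z_j$ converge to a matrix of spectral radius at most $\sqrt{1-\mu_\infty}<1$. Hence there is $\varrho\in(0,1)$ with $\|Z_j\cdots Z_{j+i-1}\|\le C\varrho^i$ for all $i,j$.

Fix $n\in[m,N+1]$ and define, backwards in time,
$$\mathbf s_n=0,\qquad\mathbf s_j=Z_j\mathbf s_{j+1}+\big(-\tfrac12(k_j+k_{j+1}),\ \mu_j(k_{j+1}-k_j)\big)\quad(m\le j<n).$$
Then $\|\mathbf s_j\|\le C\sum_{i=0}^{n-j}\varrho^i\|k_{j+i}\|\le CM$. For $j=m$, split this sum at an arbitrary integer $i_0\geq1$ and bound the first terms by (2.2). This gives
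$$\|\mathbf s_m\|\le C(i_0)K_m+C\varrho^{i_0}M,\tag{4.10}$$
where only $C(i_0)$ depends on $i_0$.

Let $R_j$ be the function (4.4) with the parameters of index $j$. We compare $R_{j+1}(z_{j+1},k_{j+1},\mathbf s_{j+1})$ with $R_j(\hat z_{j+1},k_{j+1},\mathbf s_{j+1})$. Their coefficients differ by at most $C\beta_j$. The two points $u$ differ by at most $\|z_{j+1}-\hat z_{j+1}\|+C\beta_jM$, and both satisfy $\|Au\|\le CM$. Since $A$ is Lipschitz, Lemma 4.4 yields
$$R_{j+1}(z_{j+1},k_{j+1},\mathbf s_{j+1})\le R_j(z_j,k_j,\mathbf s_j)+CM\big(\beta_jM+\|z_{j+1}-\hat z_{j+1}\|\big).\tag{4.11}$$
At the two ends,
$$R_n(z_n,k_n,0)=\mu_n\|k_n\|^2,\qquad R_m(z_m,0,\mathbf s_m)\le CM\|\mathbf s_m\|.$$
Sum (4.11), and use (4.9), (4.10) and $\inf\mu_n>0$. This bounds $\|k_n\|^2$ for every $n\in[m,N+1]$. As $g_n=k_{n+1}-a_nk_n$, we obtain
$$\max_{m\le n\le N}\|g_n\|^2\le C(i_0)K_mM+C(\varrho^{i_0}+\bar\beta_m)M^2.\tag{4.12}$$

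*Case* (N). The same comparison gives (4.11) for the functions of Lemma 4.5, without the argument $\mathbf s$. Now $R_n(z_n,k_n)\ge\|g_n\|^2$ and $R_m(z_m,0)\le CK_m^2$. So (4.12) holds here as well, for any $\varrho\in(0,1)$.

In both cases (2.1) gives $M\le K_m+C\max_{m\le n\le N}\|g_n\|$. Thus (4.12) remains true with $M^2$ on the left, after enlarging the constants. Choose $i_0$ and $m_0$ with $C(\varrho^{i_0}+\bar\beta_{m_0})\le1/2$. Then $M\le CK_m$ for all $m\ge m_0$, uniformly in $N$. The indices $m<m_0$ are covered by (2.2). ∎

**Lemma 4.7.** *In case* (P) *or* (N), *let $x^*\in F(T)$ and $\rho=\|x_1-x^*\|+\|v_1\|$. Then:*

(i) *$\{x_n\}$ is bounded and $\sum\gamma_nK_n^2\le C\rho^2$;*

(ii) *if $K_n\to0$, then $\{x_n\}$ converges weakly to a fixed point of $T$;*

(iii) *in case* (N) *with $\alpha_\infty>0$, we have $\sum(1-\alpha_n)\delta_n\|v_{n+1}-v_n\|^2<\infty$.*

*Proof.* By Lemma 4.6, $K_n\le CK_1\le C\rho$. For two real sequences we write $\simeq$ if their difference has the form
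$$\tau_n-\tau_{n+1}+\epsilon_n,\qquad|\tau_n|\le CK_n^2,\qquad\sum|\epsilon_n|\le C\rho^2.$$
Summation by parts shows that $\simeq$ is preserved under multiplication by a sequence of bounded variation that depends only on $L$ and the parameters.

Following [1], let $\lambda_n=1+a_{n+1}+a_{n+1}a_{n+2}+\cdots$. This sequence is bounded, and $\lambda_n=1+a_{n+1}\lambda_{n+1}$. Hence
$$\lambda_n-\frac1{1-a_n}=a_{n+1}\Big(\lambda_{n+1}-\frac1{1-a_{n+1}}\Big)+O(\beta_n).$$
It follows that $\sum|\lambda_n-(1-a_n)^{-1}|<\infty$. In particular, $\{\lambda_n\}$ has bounded variation.

Put $w_n=x_n+a_n\lambda_nv_n$, $X_n=\|w_n-x^*\|^2$ and $f_n=\alpha_ng_n=a_nv_n-v_{n+1}$. Then $w_{n+1}=w_n-\lambda_nf_n$, and so
$$\begin{aligned}X_n-X_{n+1}&=\lambda_n\big[2\langle z_n-x^*,f_n\rangle-2(\theta_n-a_n\lambda_n)\langle v_n,f_n\rangle-\lambda_n\|f_n\|^2\big]\\&\simeq\lambda_n\Big[2\langle z_n-x^*,f_n\rangle-\frac{2b_n\langle v_n,f_n\rangle+\|f_n\|^2}{1-a_n}\Big].\end{aligned}\tag{4.13}$$
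We show that $X_n-X_{n+1}\simeq U_n$ for a suitable $U_n\ge0$.

*Case* (N). Here $2\langle z_n-x^*,f_n\rangle\ge\|f_n\|^2/\alpha_n$. The last bracket in (4.13) is therefore at least $B_n(v_n,v_{n+1})/(1-a_n)$. Since $E_n(\|v_{n+1}\|^2-\|v_n\|^2)\simeq0$, inequality (4.8) allows us to take
$$U_n\ge\Psi_n(v_n,v_{n+1}).\tag{4.14}$$

*Case* (P). Put
$$\Delta_n=v_{n+1}-v_n,\qquad V_n=\|v_n\|^2,\qquad W_n=\|\Delta_n\|^2,\qquad W_n'=\|\Delta_{n+1}-\Delta_n\|^2.$$
We have $V_{n+1}\simeq V_n$ and $W_{n+1}\simeq W_n$. Polarization gives, with all coefficients taken at index $n$,
$$2\langle v_n,f_n\rangle\simeq-2(1-a)V_n+W_n,\qquad\|f_n\|^2\simeq(1-a)^2V_n+aW_n.$$
Thus
$$X_n-X_{n+1}\simeq\lambda_n\big[2\langle z_n-x^*,f_n\rangle+\sigma V_n-\theta W_n\big].\tag{4.15}$$

Let $\xi_n=z_{n+1}-z_n$ and $\eta_n=\alpha_n(g_{n+1}-g_n)$. By (4.2),
$$N_n:=\alpha^2\ell^2\|\xi_n\|^2+2c\langle\xi_n,\eta_n\rangle-\|\eta_n\|^2\ge0.$$
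Up to errors of norm at most $C\beta_n\rho$, we have $\xi_n=v_{n+1}+\theta\Delta_n$ and $\eta_n=a\Delta_n-\Delta_{n+1}$. Also
$$2\langle v_{n+1},\Delta_n\rangle\simeq W_n,\qquad2\langle v_{n+1},\Delta_{n+1}\rangle\simeq-W_n,\qquad2\langle\Delta_n,\Delta_{n+1}\rangle\simeq2W_n-W_n'.$$
These relations give
$$\begin{aligned}\|\xi_n\|^2&\simeq V_n+\theta(1+\theta)W_n,\\2\langle\xi_n,\eta_n\rangle&\simeq-\sigma W_n+\theta W_n',\\\|\eta_n\|^2&\simeq(1-a)^2W_n+aW_n'.\end{aligned}$$
The terms $W_n'$ cancel in $N_n$, since $c\theta=a$. Direct expansion shows that
$$t\big((1-a)^2+c\sigma\big)=\theta(1+2\theta)b=\theta+\theta(1+\theta)\sigma,\qquad t\alpha^2\ell^2=\sigma-\frac D{1+a}.$$
Therefore
$$\sigma V_n-\theta W_n\simeq tN_n+\frac D{1+a}\big(V_n+\theta(1+\theta)W_n\big).$$
Insert this in (4.15). We have $\langle z_n-x^*,f_n\rangle\ge0$, $\theta\ge1/2$ and $f_n=-(1-a)v_n-\Delta_n$. So we can take
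$$U_n\ge C^{-1}D_n(V_n+W_n)\ge C^{-1}\alpha_n^2D_nK_n^2.\tag{4.16}$$

In either case, summing $X_n-X_{n+1}\simeq U_n$ gives $X_{N+1}+\sum_{n\le N}U_n\le C\rho^2$. Hence $\{x_n\}$ is bounded and $\sum U_n\le C\rho^2$.

In case (P), (4.16) now proves (i). In case (N) with $\alpha_\infty=0$, (4.14) gives $U_n\ge C^{-1}\alpha_nK_n^2$, which proves (i). In case (N) with $\alpha_\infty>0$, (4.14) gives (iii) and $\sum G_n\|v_n\|^2\le C\rho^2$. Since $\{G_n\}$ has bounded variation, also $\sum G_n\|v_{n+1}\|^2\le C\rho^2$. Then (i) follows from $K_n\le C(\|v_n\|+\|v_{n+1}\|)$.

Finally, let $K_n\to0$. The term $\tau_n$ in $X_n-X_{n+1}\simeq U_n$ tends to zero, so $X_n$ converges. Since $w_n-x_n\to0$, the limit of $\|x_n-x^*\|$ exists, and this holds for every $x^*\in F(T)$. By (2.2), $Ax_n\to0$. Lemmas 2.2 and 2.1 give (ii). ∎

Lemmas 4.6 and 4.7 together give, for $n\ge m$ beyond the discarded indices,
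$$K_n^2\sum_{j=m}^n\gamma_j\le C\sum_{j\ge m}\gamma_jK_j^2\le C\rho^2.\tag{4.17}$$

**Theorem 4.8.** *Assume* (B). *Let $L>1$, $\theta_n>0$ for all $n$, and $D_n\ge0$ for all large $n$. The following are equivalent.*

(i) *For every real Hilbert space $H$, every $L$-Lipschitz pseudocontraction $T:H\to H$ with $F(T)\ne\emptyset$ and all $x_0,x_1\in H$, Algorithm 4.2 converges weakly to a fixed point of $T$.*

(ii) *For the single mapping $Tx=(1+i\sqrt{L^2-1})x$ on $\mathbb C$, every orbit tends to $0$.*

(iii) $\sum\alpha_n^2D_n=\infty$.

*If the sign condition is replaced by $D_\infty<0$, then* (i) *and* (ii) *fail.*

*Proof.* Clearly (i) implies (ii). Proposition 3.2(i) shows that (ii) implies (iii), and it also proves the last assertion. If (iii) holds, then $K_n\to0$ by (4.17), and Lemma 4.7(ii) gives (i). ∎

**Theorem 4.9.** *Assume* (B), *and let $G_n\ge0$ for all large $n$. The following are equivalent.*

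(i) *For every real Hilbert space $H$, every nonexpansive $T:H\to H$ with $F(T)\neq\emptyset$ and all $x_0,x_1\in H$, Algorithm 4.2 converges weakly to a fixed point of $T$.*

(ii) *For every nontrivial rotation of the plane about $0$, every orbit tends to $0$.*

(iii) $\sum\alpha_n\big(G_n+(1-\alpha_n)\delta_n\big)=\infty$.

*If the sign condition is replaced by $G_\infty<0$, then* (i) *and* (ii) *fail.*

*Proof.* In view of Proposition 3.2(ii) and Lemma 4.7(ii), it remains to show that (iii) implies $K_n\to0$. If $\sum\alpha_nG_n=\infty$, this follows from (4.17). That covers the case $\alpha_\infty=0$, where $G_\infty=(1-a_\infty)^2>0$.

We may thus suppose that $\alpha_\infty>0$ and $\sum Q_n=\infty$, where $Q_n=(1-\alpha_n)\delta_n$. Put $\Delta_n=v_{n+1}-v_n$ and fix an integer $q\ge1$. The sequence $\{Q_n\}$ has bounded variation and $\{\Delta_n\}$ is bounded. Hence Lemma 4.7(iii) gives
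$$\sum_nQ_n\sum_{i=0}^{q-1}\|\Delta_{n+i}\|^2<\infty.$$
So $\Delta_n,\dots,\Delta_{n+q-1}$ all tend to zero along some subsequence. Along it,
$$x_{n+q}-x_n=qv_n+o(1),\qquad\alpha_ng_n=-(1-a_n)v_n+o(1).$$
It follows that $\liminf K_n\le Cq^{-1}\sup_n\|x_n\|$. As $q$ is arbitrary, $\liminf K_n=0$. Lemma 4.6 then gives $K_n\to0$. ∎

**Theorem 4.10.** *Assume* (B) *and either* (P) *or* (N). *Let $x^*\in F(T)$ and $S_n=1+\sum_{j\le n}[\gamma_j]_+$. Then*
$$\|x_n-Tx_n\|+\|x_n-x_{n-1}\|\le\frac{C\big(\|x_1-x^*\|+\|x_1-x_0\|\big)}{\sqrt{S_n}},\qquad n\ge1.$$
*If $S_n\to\infty$, the left side is $o(S_n^{-1/2})$.*

*If $S_n\to\infty$ and the relevant margin has a positive limit, the uniform bound has the optimal order. That is, for every large $n$ there is a linear mapping of the class on $\mathbb C$ such that $x_0=x_1=1$ gives $|x_n-Tx_n|\ge C^{-1}S_n^{-1/2}$.*

*Proof.* The uniform bound follows from (4.17), $K_n\le C\rho$ and (2.2). If $S_n\to\infty$, then (4.17) gives
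$$\limsup_nS_nK_n^2\le C\sum_{j\ge m}\gamma_jK_j^2$$
for every large $m$, and the right side tends to zero as $m\to\infty$.

For the lower bound, take the corresponding test mapping of Section 3 with $\phi=S_n^{-1/2}$. Since the margin has a positive limit, (3.1) or (3.2) gives $\Omega_j\le C\phi^2\gamma_j$ for large $j$. By (3.4) and Lemma 2.3, there is a fixed $m$ such that, for all large $n$, condition (3.3) holds with $\epsilon_j=C\phi^2\gamma_j$. These numbers satisfy $\sum_{j=m}^n\epsilon_j\le C$. So (3.5) and Lemma 3.1 give $|\psi_n|\ge C^{-1}$.

On the other hand, $|\psi_n|\le2|x_n|+|v_n|$, and $|v_n|\le CK_1\le C\phi$ by Lemma 4.6. Hence $|x_n|\ge C^{-1}$ for large $n$, and $|x_n-Tx_n|\ge C^{-1}\phi$. ∎

By Remark 4.3, Theorem 4.9 contains [19, Theorem 4.5]. Under the same hypotheses, Theorem 4.10 adds the rate $\|x_n-Tx_n\|=o(n^{-1/2})$.

## 5. Some applications

### 5.1. Parameters independent of the Lipschitz constant

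**Theorem 5.1.** *Assume* (B) *and $\theta_n>0$ for all $n$. Suppose that*
$$\alpha_n\to0,\qquad\sum\alpha_n^2=\infty,\qquad2\theta_\infty(1-\delta_\infty)>1+\delta_\infty.$$
*Then, for every Lipschitz pseudocontraction with a fixed point, Algorithm 4.2 converges weakly to a fixed point, and $\|x_n-Tx_n\|=o\big((\sum_{j\le n}\alpha_j^2)^{-1/2}\big)$.*

*Conversely, convergence for all such mappings and all starting points forces the first two conditions, and the third with $\ge$ in place of $>$.*

*Proof.* The three conditions give $a_\infty=\delta_\infty$ and $D_\infty=(1+a_\infty)\sigma_\infty>0$ for every $L>1$. So Theorems 4.8 and 4.10 apply.

Conversely, Proposition 3.2(i) gives $\sum\alpha_n^2[D_n]_+=\infty$ for every $L>1$. Hence $\sum\alpha_n^2=\infty$, and $D_\infty\ge0$ for every $L>1$. This implies $\sigma_\infty\ge0$ and $\theta_\infty\ge1/2$. Letting $L\to\infty$ gives $\alpha_\infty=0$, and then $\sigma_\infty\ge0$ is the stated inequality. ∎

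For instance, $\theta_n=1$, $\delta_n=\delta\in[0,1/3)$ and $\alpha_n=1/\log(n+2)$ give the residual $o(\log n/\sqrt n)$ without knowledge of $L$.

**Remark 5.2.** If $\theta_n=\delta_n>0$, then $\sigma_\infty=-(1-\theta_\infty+2\theta_\infty^2)<0$. By Theorem 4.8, convergence then fails for some $L$-Lipschitz pseudocontraction, for every $L>1$. Under (B), it is therefore the use of two different inertial parameters that makes this class accessible.

### 5.2. The reflected iteration

For $\theta_n=1$ and $\delta_n=0$ we have $D_n=1-2\alpha_n-3L^2\alpha_n^2$. Factoring this polynomial in Theorem 4.8 gives the following.

**Corollary 5.3.** *Let $L>1$ and $\alpha_*=1/(1+\sqrt{1+3L^2})$, and let $\{\alpha_n\}\subset(0,\alpha_*]$ have bounded variation. The iteration*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT(2x_n-x_{n-1})$$
*converges weakly to a fixed point, for every $L$-Lipschitz pseudocontraction with $F(T)\neq\emptyset$ and all starting points, if and only if $\sum\alpha_n^2(\alpha_*-\alpha_n)=\infty$.*

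For example, the increasing sequence $\alpha_n=\alpha_*(1-(n+1)^{-q})$, $q>0$, has this property exactly when $q\le1$.

### 5.3. Monotone equations

**Theorem 5.4.** *Let $\ell>0$. Let $\theta_n>0$, $a_n\ge0$ and $\alpha_n>0$ have bounded variation, with $a_\infty<1$. Define $D_n$ as before with $\ell^2$ in place of $L^2-1$, and suppose that $D_n\ge0$ for large $n$. The iteration*
$$x_{n+1}=x_n+a_n(x_n-x_{n-1})-\alpha_nA\big(x_n+\theta_n(x_n-x_{n-1})\big)$$
*converges weakly to a zero of $A$, for every monotone $\ell$-Lipschitz operator $A$ on a real Hilbert space that has a zero and for all starting points, if and only if $\sum\alpha_n^2D_n=\infty$. In that case $\|Ax_n\|=o\big((\sum_{j\le n}\alpha_j^2D_j)^{-1/2}\big)$.*

*Proof.* The iteration is (2.1). In case (P), the relation between $a_n$ and $\delta_n$ and the bound $\alpha_n\le1$ were needed only for $a_n\ge0$ and (4.2). The operator entered only through monotonicity, Lipschitz continuity and (4.2). Here (4.2) holds because $\|\eta\|\le\alpha\ell\|\xi\|$ and $c\langle\xi,\eta\rangle\ge0$. The test operator $Ax=-i\ell x$ of Proposition 3.2(i) is monotone and $\ell$-Lipschitz. So the proofs of Theorems 4.8 and 4.10 apply unchanged. ∎

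Taking $a_n=0$ and $\theta_n=1$ gives the unconstrained reflected gradient method. For steps of bounded variation in $(0,1/(\sqrt3\ell)]$, the exact criterion is
$$\sum\alpha_n^2(1-3\ell^2\alpha_n^2)=\infty.$$
The endpoint agrees with the affine threshold of [18]. We make no claim about the projected method.

## 6. Conclusions

Under (B) and an eventually nonnegative margin, one series decides weak convergence of the double inertial iteration for nonexpansive mappings. When $\theta_n>0$, another series does so for $L$-Lipschitz pseudocontractions. A margin with a negative limit rules out convergence on the whole class.

If the margin tends to zero and is negative infinitely often, we have only the necessary conditions of Proposition 3.2. We have also not determined the optimal residual rate when the margin tends to zero.
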